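# A Sharp Computational Threshold for the Order of Noncausal Two-dimensional Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A noncausal two-dimensional autoregressive model is a finite filter that turns an image into white noise. Ordinary least squares does not in general find such a filter. In this paper, we determine how large the filter must be if it is to be found in polynomial time. Consider a stationary Gaussian model of order $p$ whose spectral density has maximum-to-minimum ratio at most $\kappa$, and require the residual spectrum to be flat within relative error $\varepsilon$. We give a polynomial-time algorithm that, for every such model, returns a fit of order $O(p\,\kappa^{1/4}\log(\kappa/\varepsilon))$. For fixed $\kappa$ and $\varepsilon$, it uses a number of pixels nearly linear in the number of parameters. We then show that this order is optimal up to a constant factor unless NP = RP. The lower bound holds when $\kappa$ exceeds an absolute constant and $\varepsilon\le\kappa^{-10}$ is constant or inverse polynomial in $p$. Without a limit on computation, order $p$ suffices from the same data. Both results hold in every fixed dimension of at least two.

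**Keywords:** Computational complexity; Order selection; Spectral factorization; Whitening

## 1 Introduction

A two-dimensional (2D) autoregressive (AR) model writes each pixel as a linear combination of nearby pixels plus white noise. Images have no natural time direction, so the neighborhood usually surrounds the pixel on all sides. Huang et al. (2025) adopt this noncausal model. They accelerate its ordinary least squares (OLS) fit and order selection by approximating leverage scores, and they apply the scores to anomaly detection.

A basic difficulty remains however fast OLS is computed. In a noncausal model the noise is correlated with the regressors, so OLS is inconsistent and its residuals are not white (Whittle, 1954). The simulations of Huang et al. (2025) use a causal support, where this issue does not arise. The law of a noncausal field is easy to learn, since it has a conditional autoregression of twice the order (Woods, 1972; Besag, 1974). Finding a *whitening filter* is a different task. One must write the estimated inverse spectrum approximately as $|H|^2$, with $H$ a trigonometric polynomial of low order.

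In one dimension, the Fejér–Riesz theorem does this without increasing the order. In two dimensions, half-plane spectral factors generally have infinite order (Ekstrom and Woods, 1976), and finite causal factors exist only under special conditions (Geronimo and Woerdeman, 2004). The best general guarantee that we know from standard tools comes from Chebyshev approximation of the square root. It gives order $O(p\,\kappa^{1/2}\log(\kappa/\varepsilon))$, where $p$ is the true order, $\kappa$ the dynamic range of the spectrum, and $\varepsilon$ the accuracy.

The factorization problem is a form of Fourier phase retrieval. In two dimensions its solution is generically unique up to trivial symmetries (Bruck and Sodin, 1979; Hayes, 1982). Exact data can be handled by polynomial factorization or by following zero sheets (Izraelevitz and Lim, 1987; Lane et al., 1987). Numerical factorization methods exist (Gao et al., 2004), but the noisy problem can be badly conditioned (Barnett et al., 2020). Huang and Xu (2022) prove hardness of a one-dimensional problem with a prescribed entry at exponentially high precision. Przybyłek and Siedlecki (2026) prove hardness of phaseless interpolation from few points. None of these results says what can be achieved for every model once the order is allowed to grow.

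In this paper, we answer that question. For stationary Gaussian models, the smallest order that a polynomial-time procedure can guarantee is

$$\Theta\big(p\,\kappa^{1/4}\log(1/\varepsilon)\big).$$

This statement assumes NP $\ne$ RP, that $\kappa$ exceeds an absolute constant, and that $\varepsilon\le\kappa^{-10}$ is constant or inverse polynomial in $p$. The upper bound holds for all $\kappa$ and $\varepsilon$, with $\log(\kappa/\varepsilon)$ in place of $\log(1/\varepsilon)$. It needs no genericity, causality or identifiability assumption. The lower bound applies to every estimator and every support set inside a box of the stated order. Since order $p$ is statistically attainable, the whole inflation is a computational cost. Gaps of this kind between what can be represented and what can be found go back to Pitt and Valiant (1988).

Methodologically, both bounds come from one observation. Measure frequency in units of $1/p$. A complex zero of the filter at distance $\lambda$ from the real frequencies lowers the inverse spectrum to about $\lambda^2$. Two such zeros close together lower it to about $\lambda^4$. Hence, well below the scale $\kappa^{-1/4}$, zero sheets occur one at a time. Deciding which of them belong to the filter is then a system of parity constraints. At the scale $\kappa^{-1/4}$, two sheets can merge and separate again, and the resulting counting constraint is NP-hard.

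The remainder of this paper is organized as follows. Section 2 gives the model and some standard facts. Section 3 develops the algorithm, and Section 4 states the main theorems. Section 5 constructs the hard instances, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

We fix a dimension $D\ge2$; images correspond to $D=2$. Constants $c,C>0$ depend only on $D$ and may change from line to line. We write $\|\cdot\|$ for the supremum over real arguments and $|\cdot|_\infty$ for the maximum norm of a vector. For holomorphic $G$, put $G^*(z)=\overline{G(\bar z)}$. Thus $GG^*$ continues $|G|^2$ to complex arguments.

### 2.1 Noncausal autoregressive model

A trigonometric polynomial $P(\xi)=\sum_uP_ue^{iu\cdot\xi}$ has *order* $p=(p_1,\dots,p_D)$ if $P_u=0$ unless $|u_j|\le p_j$ for all $j$. It is a *filter* if its coefficients are real. We take $p_j\ge1$ and put $d=\prod_j(2p_j+1)$.

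**Definition 1 (AR model).** *Let $P$ be a filter of order $p$ with $P_0\neq0$ and no real zeros. The associated AR model is the stationary field satisfying*

$$\sum_uP_u\,y_{t+u}=e_t,\qquad t\in\mathbb Z^D,$$

*where the $e_t$ are independent standard normal variables. Its spectral density is $1/f$, where $f=|P|^2$. It has dynamic range at most $\kappa$ if $\max f\le\kappa\min f$.*

Dividing by $P_0$ gives the form used by Huang et al. (2025), with coefficients $-P_u/P_0$ and noise variance $P_0^{-2}$. Different filters can define the same field, so we measure a fit by its residuals.

**Definition 2 ($\varepsilon$-fit).** *A filter $H$ is an $\varepsilon$-fit if $\big\|\,|H|^2/f-1\big\|\le\varepsilon$.*

Equivalently, the residual field $\sum_uH_uy_{t+u}$ has spectral density between $1-\varepsilon$ and $1+\varepsilon$. If $H_0=0$, an arbitrarily small perturbation puts $H$ in the form of Definition 1. Throughout, $\kappa\ge2$ and $0<\varepsilon\le1/2$.

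### 2.2 Trigonometric approximation

We use three classical facts (DeVore and Lorentz, 1993).

**(F1)** If $G$ has order $n$, then $|\partial^\alpha G(z)|\le\|G\|\prod_jn_j^{\alpha_j}e^{n_j|\operatorname{Im}z_j|}$.

**(F2)** Consequently, $\|G\|$ is at most twice the maximum of $|G|$ on a uniform grid with at least $2\pi Dn_j$ points in direction $j$.

**(F3)** The de la Vallée Poussin operator $V_n$ multiplies Fourier coefficients by $\prod_j\min\{1,(2-|u_j|/n_j)_+\}$. It fixes polynomials of order $n$, has output of order $2n$, and has norm at most $3^D$. By Favard's inequality in each variable, for every $L\ge1$,

$$\|G-V_nG\|\le C\sum_jn_j^{-L}\|\partial_j^LG\|,$$

with $C$ independent of $L$.

## 3 Main algorithm

The algorithm estimates $f$ and then constructs a phase $\Phi$ for which $\sqrt f\,e^{i\Phi}$ has rapidly decaying Fourier coefficients. The first step is routine.

**Proposition 1 (Estimating the inverse spectrum).** *Let $0<\eta,\delta\le1/2$. Suppose that side $j$ of the observed image has length at least $p_j(\kappa/\eta)^C\log^{1/D}(d/\delta)$ for every $j$. Then one can compute in polynomial time an even real trigonometric polynomial $\hat f$ of order $4p$ such that $\|\hat f-f\|\le\eta\max f$ with probability at least $1-\delta$.*

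After rescaling by an estimate of $\max f$ and doubling $\kappa$, we may assume

$$\kappa^{-1}\le f\le1,\qquad\|\hat f-f\|\le\eta.\tag{1}$$

### 3.1 Local phases

Put $K=200D$, $R=100DK$ and $M_j=\lceil C_0p_j\kappa^{1/4}\rceil$, where $C_0$ is a large constant. In this section we use the coordinates $x_j=M_j\xi_j/2\pi$. Integer points $w$, taken modulo the periods $M_j$, are called *sites*. At each site compute

$$q_j(w)=\frac{\partial_j^2\hat f(w)}{2\hat f(w)},\qquad j=1,\dots,D.\tag{2}$$

Call $w$ *flat* if $\max_jq_j(w)<K^{-2}$, and set $\hat\theta_w=0$. Otherwise call $w$ a *valley site*. Its *direction* is the least $j$ attaining the maximum.

Let $w$ be a valley site with direction $j$, and let $x$ be real with $|x-w|_\infty\le21K$. Regard $\hat f$ as a function of the $j$th coordinate, with the others fixed at those of $x$. We will show that it has exactly one zero $\hat\zeta$ with $|\hat\zeta-w_j|<R$ and $\operatorname{Im}\hat\zeta>0$. Set

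$$\hat\theta_w(x)=\arctan\frac{x_j-\operatorname{Re}\hat\zeta}{\operatorname{Im}\hat\zeta}.\tag{3}$$

Let $\theta_w$ be defined in the same way with $f$ in place of $\hat f$, keeping the types and directions given by (2). Let $\Delta_w$ be the closed complex polydisc about $w$ of radius $40$ if $w$ is flat, and of radius $21K$ otherwise.

**Lemma 1 (Local form).** *Assume (1) with $\eta\le c\kappa^{-2}$. Then $\hat\theta_w$ and $\theta_w$ are well defined, and $|\hat\theta_w-\theta_w|\le C\eta\kappa^2$. There are signs $s_w^\circ$, unimodular constants $\omega_w$, and holomorphic functions $G_w$ on $\Delta_w$, real at real points, such that*

$$P=\omega_w\sqrt f\,\exp\{i(s_w^\circ\theta_w+G_w)\}\quad\text{on }\Delta_w\cap\mathbb R^D.\tag{4}$$

*We have $|G_w|\le1$ at flat sites and $|G_w|\le1/100$ at valley sites. Moreover, $s^\circ_{-w}=s^\circ_w$ and $\theta_{-w}(-x)=-\theta_w(x)$.*

Thus the data determine the rapidly varying part of the phase of $P$, up to one sign at each site.

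### 3.2 Signs and gluing

Two sites are *neighbors* if $|w-w'|_\infty\le7$. Form a graph on the valley sites with two kinds of edges.

- For neighbors $w,w'$, where $w$ has direction $j$, impose
$$s_ws_{w'}=\operatorname{sign}\{\hat\theta_{w'}(w+20Ke_j)-\hat\theta_{w'}(w-20Ke_j)\}.\tag{5}$$
- For each $w$, impose $s_{-w}=s_w$.

At flat sites put $s_w=1$.

**Lemma 2 (Signs).** *Under the assumptions of Lemma 1, these equations have a solution. For every solution and all neighbors $w,w'$, the function $s_{w'}\theta_{w'}-s_w\theta_w$ extends holomorphically to $|z-w|_\infty\le20$, where it is bounded by $C$.*

Different components of the graph may receive signs that disagree with those of $P$. The next lemma shows that this does no harm.

**Lemma 3 (Gluing).** *For every solution in Lemma 2, there is a real, odd, periodic function $\Phi$ such that, for every site $w$ and real $x$ with $|x-w|_\infty\le1$,*

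$$\Phi(x)=s_w\theta_w(x)+\sum_\alpha c_{w,\alpha}(x-w)^\alpha,\qquad c_{w,\alpha}\in\mathbb R,\quad|c_{w,\alpha}|\le C_14^{-|\alpha|}.$$

*Here $C_1$ depends only on $D$.*

These conditions are linear in the unknowns, which leads to Algorithm 1.

---

**Algorithm 1** Fitting a noncausal AR model

**Input:** $\hat f$ satisfying (1); the parameters $p$, $\kappa$, $\varepsilon$.

**Step 1.** Set $\varepsilon'=c\varepsilon/\kappa$ and $L=\lceil\log_2(C/\varepsilon')\rceil$. Let $\mathcal G$ be the uniform grid through the origin with $100DLM_j$ points in direction $j$.

**Step 2.** Classify the sites by (2), and compute the local phases by (3).

**Step 3.** Solve the sign equations along a spanning forest.

**Step 4.** By linear programming, find an odd function $\Phi:\mathcal G\to\mathbb R$ and real polynomials $\varphi_w(x)=\sum_{|\alpha|\le L}c_{w,\alpha}(x-w)^\alpha$ such that $|c_{w,\alpha}|\le C_14^{-|\alpha|}$ and

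$$|\Phi(x)-s_w\hat\theta_w(x)-\varphi_w(x)|\le\varepsilon'\qquad(x\in\mathcal G,\ |x-w|_\infty\le1).$$

**Step 5.** By linear programming, find a filter $H$ of order $(4LM_j)_j$ that minimizes the largest real or imaginary error in $H-\hat f^{1/2}e^{i\Phi}$ on $\mathcal G$.

**Output:** $H$, with the initial rescaling undone.

---

## 4 Theoretical results

Our first theorem holds for every model in Definition 1.

**Theorem 1 (Upper bound).** *Consider an AR model of order $p$ with dynamic range at most $\kappa$. Suppose that $\hat f$ is an even real trigonometric polynomial of order $4p$ with $\|\hat f-f\|\le c\varepsilon\kappa^{-3}\max f$. Then Algorithm 1 runs in time polynomial in $d$, $\kappa$ and $1/\varepsilon$, and returns an $\varepsilon$-fit whose order in direction $j$ is at most*

$$C\,p_j\,\kappa^{1/4}\log(\kappa/\varepsilon).$$

*Consequently, such a fit can be computed in polynomial time, with probability at least $1-\delta$, from an image with $d\,(\kappa/\varepsilon)^C\log(d/\delta)$ pixels and sides proportional to the $p_j$.*

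The same data determine an $\varepsilon$-fit of order $p$. Indeed, a minimizer of $\||H|^2-\hat f\|$ over filters of order $p$ satisfies $\||H|^2-f\|\le2\|\hat f-f\|$. Our second theorem shows that this statistical benchmark is computationally out of reach.

In Theorem 2, $p$ is an integer and denotes the same order in all directions. A *learner* is a randomized algorithm that receives $p$ and an image of a size that it chooses. It reads pixels to finite precision and outputs a filter.

**Theorem 2 (Matching lower bound).** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa=\kappa(p)$ and $\varepsilon=\varepsilon(p)$ be computable in time polynomial in $p$, and suppose that*

$$\kappa\ge\kappa_0,\qquad p^{-O(1)}\le\varepsilon\le\kappa^{-10}.$$

*Constant functions are allowed. Suppose that a learner uses time and pixels polynomial in $p$. Suppose also that, for every AR model of order $p$ with dynamic range at most $\kappa$, it returns with probability at least $2/3$ an $\varepsilon$-fit of order at most*

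$$10^{-4}\,p\,\kappa^{1/4}\log(1/\varepsilon).$$

*Then NP = RP.*

In this range $\log(\kappa/\varepsilon)\le1.1\log(1/\varepsilon)$, so the two theorems agree up to a constant factor. Theorem 2 also limits any procedure that selects an order and returns a fit of that order.

**Corollary 1 (Order selection).** *Assume NP $\ne$ RP, and let $A\ge1$ be any constant.*

*(a) There are constants $\kappa$ and $\varepsilon$ for which no polynomial-time learner guarantees an $\varepsilon$-fit of order $Ap$.*

*(b) No learner that is also given $\kappa$ and $\varepsilon$, and runs in time polynomial in $p$, $\kappa$ and $1/\varepsilon$, guarantees an $\varepsilon$-fit of order $p^A$ for all $\kappa$ and $\varepsilon$.*

For (a), take $\kappa$ to be a large constant. For (b), take $\kappa=\kappa_0p^{4A}$. In both cases take $\varepsilon=\kappa^{-10}$.

## 5 Hard instances

We take $D=2$ and reduce from 2–2 set splitting. An instance consists of $\ell$ four-element subsets of $\{1,\dots,\nu\}$. The question is whether some $s\in\{\pm1\}^\nu$ sums to zero on every subset. This problem is NP-complete (Guruswami, 2004; see also Charikar et al., 2011).

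Each variable will be a horizontal strip in the frequency plane, called a *row*. Each subset will be a vertical strip, called a *column*. A column carries two families of zeros that merge in one place.

### 5.1 Construction

Put

$$\lambda=5\kappa^{-1/4},\qquad a=1-\lambda,\qquad B=\nu+\ell+1,\qquad T=40B,\qquad m=T^2.$$

We use slow coordinates $t=T\xi$ and fast coordinates $(x,y)=m\xi$. We first work on the square $t\in(0,10B)^2$, that is, $\xi\in(0,1/4)^2$.

Fix smooth cutoffs with values in $[0,1]$, built from the usual function $e^{-1/t}$. The cutoff $\chi$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The cutoff $\Omega$ equals one on $[5,10B-5]$ and vanishes outside $[1,10B-1]$. Their derivative bounds do not depend on the instance.

For variable $r$, and for subset $k$ with elements $r_1<r_2<r_3<r_4$, put

$$\beta_r=\chi(t_2-10r)\,\Omega(t_1),\qquad\alpha_k=\chi(t_1-10k)\,\Omega(t_2),\qquad\rho_k=\tfrac\pi2\{1-\chi(t_2-10r_2-5)\}.$$

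Thus $\rho_k=\pi/2$ on every row, and $\rho_k=0$ near the line $t_2=10r_2+5$.

Let $s\in\{\pm1\}^\nu$. Put $(b,b')=(s_{r_1},s_{r_2})$ below that line, and $(b,b')=(-s_{r_3},-s_{r_4})$ on and above it. Define

$$v_r=1-a\beta_re^{is_ry},\qquad u_k=1-a\alpha_ke^{ib(x+\rho_k)},\qquad u_k'=1-a\alpha_ke^{ib'(x-\rho_k)}.$$

Write $u_{k,1}=u_{k,3}=u_k$ and $u_{k,2}=u_{k,4}=u_k'$, and set

$$P_s=\prod_rv_r\ \prod_k\Bigg\{u_ku_k'\prod_{j=1}^4\Big(1-\frac{\lambda^2\alpha_k\beta_{r_j}}{2\,u_{k,j}v_{r_j}}\Big)\Bigg\}.\tag{6}$$

Extend $P_s$ by $P_s(-\xi)=\overline{P_s(\xi)}$, and put $P_s=1$ on the rest of the torus.

We call the factors in the innermost product *links*. At any point, at most one row, one column and one link are nontrivial. Changing a sign of $s$ conjugates some factors of (6) and leaves the others unchanged. Hence

$$f:=|P_s|^2$$

does not depend on $s$, and it can be evaluated without solving the instance.

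### 5.2 Properties

**Proposition 2 (Satisfiable instances).** *For every instance, $\lambda^4/4\le f\le144$. If the instance is satisfiable, there is a filter $P$ of order $3m$, with $P_0\ge1/2$, such that $\||P|^2-f\|\le C_Jm^{-J}$ for every fixed $J$. The constants $C_J$ do not depend on the instance or on $\kappa$.*

**Proposition 3 (Every short fit gives a solution).** *Let $\kappa\ge\kappa_0$ and $\varepsilon\le\kappa^{-10}$. Suppose that a trigonometric polynomial $H$ of order at most $m\log(1/\varepsilon)/(400\lambda)$ satisfies $\||H|^2/f-1\|\le2\varepsilon$. Then the instance is satisfiable.*

## 6 Discussion

We have identified, up to a constant factor and in the range of Theorem 2, the order at which fitting a noncausal Gaussian autoregression becomes tractable. The algorithm halves the exponent of $\kappa$ in the square-root bound, and the lower bound excludes any further improvement unless NP = RP. The results include the three-dimensional models that Huang et al. (2025) propose for hyperspectral data.

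The results are theoretical. We have not optimized the constants or the powers of $\kappa/\varepsilon$ in the sample size, and we report no experiments. The lower bound concerns the worst case. It also concerns the extent of the support, rather than the number of nonzero coefficients. The optimal order for coarser accuracy $\varepsilon>\kappa^{-10}$, and for vector-valued models, remains open.

## Appendix A: Proof of the upper bound

### A.1 Proof of Proposition 1

The estimator below is scale equivariant, so assume $\max f=1$. Let $\eta'=c\eta$.

Chebyshev approximation gives a polynomial of degree $O(\sqrt\kappa\log(\kappa/\eta))$ within $\eta'$ of $1/x$ on $[1/\kappa,1]$. Composing it with $f$ approximates $1/f$ within $\eta'$ by a trigonometric polynomial of order $n$, where $n_j=O(p_j\sqrt\kappa\log(\kappa/\eta))$. By (F3), $\|V_n(1/f)-1/f\|\le C\eta'$.

Let $\mathcal T$ be the image with a margin of $2n_j$ removed in each direction $j$. Put $N=|\mathcal T|$ and $d_1=\prod_j(4n_j+1)$. With $\widehat V_n(u)$ denoting the multiplier in (F3), define

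$$\hat g(\xi)=\frac1N\sum_{t\in\mathcal T}\sum_u\widehat V_n(u)\,y_ty_{t+u}\cos(u\cdot\xi).$$

Its mean is $V_n(1/f)$. For fixed $\xi$, it is a quadratic form whose matrix has operator norm at most $d_1/N$ and squared Frobenius norm at most $d_1/N$. The covariance matrix of the pixels has norm at most $\kappa$.

Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) at the $O(d_1)$ points of a grid, and then apply (F2). If $N\ge d_1\log(2d_1/\delta)$, then with probability at least $1-\delta$,

$$\|\hat g-\mathbb E\hat g\|\le C\kappa\sqrt{d_1\log(2d_1/\delta)/N}.$$

The assumed side lengths make this at most $\eta'$.

Since $1/f\ge1$, it follows that $\|1/\hat g-f\|\le C\eta'$. Take $\hat f=V_{2p}(1/\hat g)$. As $V_{2p}f=f$, we obtain $\|\hat f-f\|\le C\eta'\le\eta/2$. Numerical integration gives the coefficients to the remaining accuracy in polynomial time. ∎

### A.2 Proof of Lemma 1

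Put $\mu=\kappa^{-1/2}$ and $h=2\pi/(C_0\kappa^{1/4})$. In the $x$ coordinates, all frequencies of $P$ are at most $h$ in each variable. Also $\mu\le|P|\le1$ at real points, and $h^2/\mu=(2\pi/C_0)^2$.

Let $\tau=1/(100K)$. For $C_0$ large, (F1) and Taylor's formula give

$$\widetilde P(t):=\frac{P(w+t)}{P(w)}=1+b\cdot t+e(t),\qquad|e(t)|\le\tau\quad(t\in\mathbb C^D,\ |t|_\infty\le2R),\tag{7}$$

where $b=\nabla P(w)/P(w)$. Furthermore,

$$\frac{\partial_j^2f(w)}{2f(w)}=|b_j|^2+\operatorname{Re}\frac{\partial_j^2P(w)}{P(w)}.$$

The last term is at most $h^2/\mu$ in modulus. Replacing $f$ by $\hat f$ changes the left side by at most $C\eta\kappa^2$. We may therefore assume

$$\big|q_j(w)-|b_j|^2\big|\le1/(10K^2).\tag{8}$$

*Flat sites.* By (8), $|b|_\infty\le2/K$. Hence $|\widetilde P-1|\le1/2$ for $|t|_\infty\le40$. Put $U=\widetilde P$ and $s_w^\circ=1$.

*Valley sites.* Let $j$ be the direction, and write $t=(t_j,t')$. By (8),

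$$|b_j|\ge1/(2K),\qquad|b|_\infty\le2|b_j|.$$

For complex $t'$ with $|t'|_\infty\le21K$, the affine function $1+b\cdot t$ vanishes at a point $t_j=t^0$ with $|t^0|\le42DK$. On $|t_j|=2R$ its modulus is at least $R/(2K)>\tau$.

By Rouché's theorem, $\widetilde P$ has exactly one zero $z(t')$ in $|t_j|<2R$. This zero is holomorphic in $t'$, and $|b_j||z-t^0|\le\tau$. In particular,

$$|z(t')|\le R/2,\qquad|z(0)|\le3K.\tag{9}$$

Write $\widetilde P=b_j(t_j-z(t'))U$. Then

$$U-1=\frac{b_j(z-t^0)+e}{b_j(t_j-z)}.$$

This is at most $\tau$ in modulus on $|t_j|=2R$, and hence also inside.

For real $t'$, the zero $z(t')$ is not real. The sign $s_w^\circ$ of its imaginary part is therefore constant. The only zeros of $PP^*$ in $|t_j|<R$ are $z$ and $\bar z$. Thus $\theta_w$ is well defined, and at real points

$$\arg(t_j-z)=s_w^\circ(\theta_w-\pi/2).$$

For both types of site, set $G_w=\{\log U-(\log U)^*\}/2i$. This gives (4) and the stated bounds on $G_w$.

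*Effect of the noise.* At a valley site put $\beta=|P(w)b_j|$, so that $\mu/(2K)\le\beta\le1$. For real $t'$,

$$PP^*=\beta^2(t_j-z)(t_j-\bar z)UU^*.$$

Evaluating at $t_j=\operatorname{Re}z$ gives $|\operatorname{Im}z|\ge\mu/2$. Hence $|PP^*|\ge c\mu^2$ on $|t_j|=R$. On the circles of radius $\varrho\le\mu/4$ about $z$ and $\bar z$, we have $|PP^*|\ge c\mu^3\varrho$.

By (F1), $|\hat f-PP^*|\le2\eta$ on all these circles. Take $\varrho=C\eta/\mu^3$. Rouché's theorem shows that $\hat f$ has exactly two zeros in $|t_j|<R$, one within $\varrho$ of each of $z$ and $\bar z$. Therefore $|\hat\theta_w-\theta_w|\le C\varrho/\mu\le C\eta\kappa^2$.

*Symmetry.* Since $\hat f$ is even, $w$ and $-w$ have the same type and direction. Since $P$ has real coefficients, $P(-\bar z)=\overline{P(z)}$. The corresponding zeros at $w$ and $-w$ thus have equal imaginary parts and opposite real parts. This proves the last assertions. ∎

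### A.3 Proof of Lemma 2

By (4), on the real part of $\Delta_w\cap\Delta_{w'}$,

$$s^\circ_{w'}\theta_{w'}-s_w^\circ\theta_w=G_w-G_{w'}+\text{constant}.\tag{10}$$

Let $w,w'$ be neighboring valley sites. The two points in (5) belong to both polydiscs. By (9), the increment of $\theta_w$ between them is at least $2\arctan(17/3)>2$.

The increment of the right side of (10) is at most $4/100$ in modulus. Hence the increment of $\theta_{w'}$ has modulus greater than one and has sign $s_w^\circ s^\circ_{w'}$. Replacing $\theta_{w'}$ by $\hat\theta_{w'}$ does not change this sign. Thus $s^\circ$ solves all the equations. Every solution equals $s^\circ$ or $-s^\circ$ on each component of the graph.

Now let $w,w'$ be any neighbors. If both are valley sites, they lie in one component. If either is flat, its phase is zero. In both cases, $s_{w'}\theta_{w'}-s_w\theta_w$ equals the left side of (10) up to a sign.

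The right side of (10) supplies the holomorphic extension to $|z-w|_\infty\le20$. Its constant is bounded because $|\theta_w|,|\theta_{w'}|\le\pi/2$ at real points. ∎

### A.4 Proof of Lemma 3

This is an additive Cousin problem. We follow the usual solution by Dolbeault's lemma (Hörmander, 1990a), with a decaying kernel that makes the bounds independent of the periods. All data are regarded as periodic on $\mathbb C^D$.

Let $\psi_{w'w}$ be the extension in Lemma 2. Fix a smooth function $\omega$ supported in $(-1,1)^D$ whose integer translates sum to one. On

$$W_w=\{|\operatorname{Re}z-w|_\infty<6,\ |\operatorname{Im}z|_\infty<10\},$$

define

$$\Psi_w(z)=\sum_{w'}\omega(\operatorname{Re}z-w')\,\psi_{w'w}(z).$$

Only neighbors of $w$ contribute.

On $W_w\cap W_{w''}$, the difference $\psi_{w'w}-\psi_{w'w''}$ does not depend on $w'$. This is clear at real points, and follows elsewhere from the identity theorem. Hence $\Psi_w-\Psi_{w''}$ is holomorphic.

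The forms $\bar\partial\Psi_w$ therefore define one periodic $\bar\partial$-closed form $\gamma$ on $|\operatorname{Im}z|_\infty<10$. By Cauchy's estimates, its coefficients and their derivatives up to order $D$ are bounded by $C$.

Let $\vartheta$ be a smooth cutoff supported in $(-10,10)$ and equal to one on $[-5,5]$. Define

$$S_jg(z)=\frac1\pi\int_{\mathbb C}\frac{e^{-\zeta^2}}{\zeta}\,\vartheta(\operatorname{Im}(z_j-\zeta))\,g(z-\zeta e_j)\,dA(\zeta).$$

The kernel is a fundamental solution of $\partial/\partial\bar\zeta$ and is integrable on horizontal strips. Thus $\bar\partial_jS_jg=g$ where $|\operatorname{Im}z_j|<5$. The operator preserves periodicity, is bounded in each $C^k$ norm, and commutes with derivatives in the other variables.

Put $\gamma^{(0)}=\gamma$. Successively define

$$g_j=S_j\gamma_j^{(j-1)},\qquad\gamma^{(j)}=\gamma^{(j-1)}-\bar\partial g_j,$$

restricting at step $j$ to $|\operatorname{Im}z_j|<5$.

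The first $j$ components of $\gamma^{(j)}$ vanish. For component $j$ this follows from the construction. For $k<j$, closedness gives

$$\bar\partial_kg_j=S_j\bar\partial_k\gamma_j^{(j-1)}=S_j\bar\partial_j\gamma_k^{(j-1)}=0.$$

Each step uses one derivative. Hence $g=\sum_jg_j$ satisfies $\bar\partial g=\gamma$ and $|g|\le C$ on $|\operatorname{Im}z|_\infty<5$.

The function $\phi_w=\Psi_w-g$ is now holomorphic and bounded on $|z-w|_\infty<5$. At real points,

$$s_w\theta_w+\operatorname{Re}\phi_w=\sum_{w'}\omega(x-w')s_{w'}\theta_{w'}-\operatorname{Re}g.$$

The right side does not depend on $w$; call it $\Phi$. Cauchy's estimates for $(\phi_w+\phi_w^*)/2$ give the required coefficient bounds.

Finally, replace $\Phi$ by its odd part. The representation persists because $s_{-w}=s_w$ and $\theta_{-w}(-x)=-\theta_w(x)$. ∎

### A.5 Proof of Theorem 1

Choose the constants so that $\eta\kappa^2$ and $2^{-L}$ are sufficiently small multiples of $\varepsilon'$. Truncating the series in Lemma 3 at degree $L$ costs at most $C2^{-L}$. Together with Lemma 1, this shows that Step 4 is feasible.

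Take any feasible solution, and put

$$H_w=\sqrt f\,e^{is_w\theta_w}e^{i\varphi_w}.$$

By (4), $\sqrt f\,e^{is_w\theta_w}$ is a unimodular multiple of $Pe^{-iG_w}$ or of $P^*e^{iG_w}$. The coefficient constraints give $|\varphi_w|\le4^DC_1$ on $|z-w|_\infty\le3$. Thus $H_w$ is holomorphic and bounded by $C$ on that polydisc. Moreover,

$$|H_w-\hat f^{1/2}e^{i\Phi}|\le C\varepsilon'\qquad(x\in\mathcal G,\ |x-w|_\infty\le1).\tag{11}$$

We join the $H_w$ by the standard cutoffs with controlled derivatives (Hörmander, 1990b). Convolve the indicator of $[-1/2,1/2]$ with $L+1$ uniform probability densities, each centered and of width $1/(L+1)$. The result $\chi_L$ is nonnegative and supported in $[-1,1]$. Its integer translates sum to one, and $\|\chi_L^{(k)}\|\le(2L+2)^k$ for $k\le L$. Set

$$\widetilde H(x)=\sum_wH_w(x)\prod_j\chi_L(x_j-w_j).$$

By (11), $\widetilde H$ is within $C\varepsilon'$ of $\hat f^{1/2}e^{i\Phi}$ on $\mathcal G$. Leibniz's rule and Cauchy's estimates give $\|\partial_{x_j}^L\widetilde H\|\le C(5L)^L$. In the original coordinates this implies

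$$\|\partial_{\xi_j}^L\widetilde H\|\le C(LM_j)^L.$$

Apply (F3) with $n_j=2LM_j$. We obtain a trigonometric polynomial $Q$ of order $(4LM_j)_j$ within $C2^{-L}$ of $\widetilde H$.

Since $\hat f$ is even and $\Phi$ is odd, replacing $Q(x)$ by $\{Q(x)+\overline{Q(-x)}\}/2$ does not increase its error on $\mathcal G$. This replacement has real coefficients. The optimum in Step 5 is therefore at most $C\varepsilon'$.

It follows that $\big||H|^2-f\big|\le C\varepsilon'$ on $\mathcal G$. By (F2), the same bound holds everywhere after doubling $C$. As $f\ge1/\kappa$, the choice $\varepsilon'=c\varepsilon/\kappa$ makes $H$ an $\varepsilon$-fit. Its order is $4LM_j=O(p_j\kappa^{1/4}\log(\kappa/\varepsilon))$.

The grid and both linear programs have polynomial size. The other steps are function evaluation, univariate root finding and graph traversal. Inverse-polynomial numerical accuracy suffices throughout. Proposition 1 gives the final statement. ∎

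## Appendix B: Proof of the lower bound

We take $\kappa_0$ large, so that $\lambda$ is smaller than any absolute constant needed below.

### B.1 Proof of Proposition 2

Each of $u_k$, $u_k'$ and $v_r$ has modulus in $[\lambda,2]$. Each link therefore has modulus in $[1/2,3/2]$, and $|P_s|\le12$.

Away from the rows, $|P_s|\ge\lambda^2$. On a row, $\rho_k=\pi/2$, so $\operatorname{Re}u_k+\operatorname{Re}u_k'=2$. Hence $|u_ku_k'|\ge\lambda$ and $|P_s|\ge\lambda^2/2$. This proves the bounds on $f$.

Suppose that $s$ is a solution. For each column,

$$s_{r_1}+s_{r_2}=-s_{r_3}-s_{r_4},$$

so the unordered pair $\{b,b'\}$ is the same on both sides of the line $t_2=10r_2+5$. Near that line $\rho_k=0$. The two formulas for $u_ku_k'$ therefore agree there.

The denominator of each link cancels against the other factors of (6). Consequently,

$$P_s(\xi)=\sum_{|n_1|\le2,\ |n_2|\le1}A_n(\xi)\,e^{im\,n\cdot\xi},$$

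where the $A_n$ are smooth and periodic, with derivatives of order $J$ bounded by $C_JT^J$. Their Fourier coefficients at frequency $u$ are at most $C_J(T/|u|_\infty)^J$.

Let $P$ be the Fourier partial sum of $P_s$ of order $3m$. Its coefficients are real, and

$$\|P-P_s\|\le C_JT^Jm^{2-J}=C_Jm^{2-J/2}$$

for every $J\ge3$. Finally, $P_s=1$ outside two squares of side $1/4$, and $|P_s-1|\le13$. Hence $|P_0-1|<1/2$. ∎

### B.2 Proof of Proposition 3

We use the fast coordinates $(x,y)$. The frequencies of $H$ are then at most $\Lambda=\log(1/\varepsilon)/(400\lambda)$ in each variable. At real points, $|H|\le C$ and $\big||H|^2-f\big|\le C\varepsilon$.

**Step 1: Continuation to complex arguments.** The *core* of column $k$ is the region $|t_1-10k|\le1$, $5\le t_2\le10B-5$. There the slow functions do not depend on $x$. For each real $y$, the function $f$ therefore continues as a trigonometric polynomial in $x$.

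Define row cores in the same way. On a row core, $f$ continues in $y$, and where two cores meet it continues in both variables. Denote these continuations by $F$. They are bounded by $C$ when the imaginary parts are at most one.

Each core has half-width $m/T=T$ in the fast coordinates. We measure $x$ or $y$ from a multiple of $2\pi$ nearest to its center line. Whenever a coordinate is continued below, its real part stays within $2\pi$ of that origin.

We use the two-constants theorem (Ransford, 1995) in the following form. Suppose that a function is holomorphic and bounded by $M$ on a disc with real center, and is at most $\epsilon_1\le M$ on the real diameter. Then it is at most $(\epsilon_1M)^{1/2}$ on the concentric disc of one third the radius. Indeed, the harmonic measure of the diameter there is at least $1-(4/\pi)\arctan(1/3)>1/2$.

Apply this to $HH^*-F$ on discs of radius $9\lambda$, in one variable or successively in both. By (F1), we may take $M=Ce^{24\Lambda\lambda}=C\varepsilon^{-0.06}$. Wherever the continued coordinates have imaginary parts at most $3\lambda$ in modulus, we obtain

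$$|HH^*-F|\le C\varepsilon^{1/4}M^{3/4}\le C\varepsilon^{1/5}\le C\kappa^{-2}<\lambda^7.\tag{12}$$

Call a disc or rectangle in a complex line a *test domain* if (12) holds on its closure and $|F|>\lambda^7$ on its boundary. Rouché's theorem and the argument principle give two rules.

- The numbers of zeros of $H$ and $H^*$ in a test domain add up to the number of zeros of $F$.
- The number of zeros of $H$ is constant along a continuous family of test domains.

**Step 2: Each row carries one bit.** For an interval $I$, put

$$\mathcal R(I)=\{z:\operatorname{Re}z\in I,\ -3\lambda<\operatorname{Im}z<-\lambda/4\}.$$

For real $\rho$ and $|w|\le\lambda/2$, consider

$$g_{w,\rho}(z)=1-w-ae^{i(z+\rho)}.$$

It has one simple zero modulo $2\pi$. That zero has imaginary part in $[-2\lambda,-\lambda/3]$ and real part within $\lambda$ of $-\rho$. On $|\operatorname{Im}z|\le1$, the modulus of $g_{w,\rho}$ is comparable to the distance from its zero set.

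On the core of row $r$, fix a real $x$ and compute $f$ with $s_r=1$. Formula (6) gives

$$F=A\,g_{w,0}(y)\,g_{w,0}^*(y),\qquad A\ge\lambda^2.$$

Here $w=0$ away from links, and $w=\lambda^2\alpha_k/(2u_{k,j})$ at a link. In both cases $|w|\le\lambda/2$.

On the boundary of $\mathcal R((-\pi,\pi))$ we have $|F|\ge c\lambda^4$. This rectangle is therefore a test domain, and it contains exactly one zero of $F$. The number $n_r\in\{0,1\}$ of zeros of $H(x,\cdot)$ in it does not depend on $x$ along the row. The reflected rectangle contains $1-n_r$ zeros of $H(x,\cdot)$.

**Step 3: Each column conserves a sum of two bits.** On the core of column $k$, fix a real $y$ and choose $s$ so that $b=b'=1$ there. Then

$$F=A\,(g_{w,\rho_k}g^*_{w,\rho_k})(x)\,(g_{w',-\rho_k}g^*_{w',-\rho_k})(x),\qquad A\ge\lambda^2,\quad|w|,|w'|\le\lambda/2.$$

The rectangle $\mathcal R((-\pi,\pi))$ has $|F|\ge c\lambda^6$ on its boundary. It is thus a test domain for every $y$ along the column. The number of zeros of $H(\cdot,y)$ in it is constant, including through the region where the two zeros merge.

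Where $\rho_k=\pi/2$, its two halves $\mathcal R((-\pi,0))$ and $\mathcal R((0,\pi))$ are also test domains. Each contains one zero of $F$. Denote the numbers of zeros of $H$ in these halves by $N_1,N_2$ below the merging region, and by $N_3,N_4$ above it. Each number is constant on its part of the column, and

$$N_1+N_2=N_3+N_4.\tag{13}$$

**Step 4: Links copy bits.** Consider the intersection of the cores of column $k$ and row $r_1$. Put

$$x'=x+\pi/2,\qquad u=1-ae^{ix'},\qquad v=1-ae^{iy},\qquad E=uv-\lambda^2/2.$$

Near $(x',y)=(0,0)$, we have $F=EE^*\,u_k'u_k'^*$. The last two factors have modulus at least one.

Follow the path on $E=0$ along which $u$ and $v$ are real and lie in $[\lambda/2,\lambda]$. It runs from $(u,v)=(\lambda/2,\lambda)$ to $(u,v)=(\lambda,\lambda/2)$. Both $x'$ and $y$ are purely imaginary, with imaginary parts in $[-\lambda,0]$. At the start $y=0$, and at the end $x'=0$.

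At every point $z$ of the path, $u^*,v^*\in[\lambda,2\lambda]$. Hence $E^*(z)\ge\lambda^2/2$. For $\phi\in[0,\pi/2]$,

$$E\big(z+\zeta(\cos\phi,\sin\phi)\big)=-i\zeta\{(1-u)v\cos\phi+(1-v)u\sin\phi\}+O(|\zeta|^2),$$

and the expression in braces is at least $\lambda/3$.

Take the disc $|\zeta|<c_2\lambda$ in this complex line, where $c_2$ is a small absolute constant. On its closure the gradient of $E^*$ is $O(\lambda)$, so $|E^*|\ge\lambda^2/4$. The disc contains exactly one zero of $F$, and $|F|\ge c\lambda^4$ on its boundary. It is therefore a test domain.

Move $z$ along the path while increasing $\phi$ from $0$ to $\pi/2$. The first disc lies in the rectangle that defines $N_1$, and the last lies in the rectangle that defines $n_{r_1}$. In each case, $HH^*$ has exactly one zero in both the disc and the rectangle. The counts for $H$ thus agree, and $N_1=n_{r_1}$.

The same argument with $x'=x-\pi/2$ gives $N_2=n_{r_2}$.

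At rows $r_3$ and $r_4$, the exponent signs in the column and the row are opposite. The argument then applies with $y$ replaced by $-y$, and the last disc lies in the reflected row rectangle. Hence $N_3=1-n_{r_3}$ and $N_4=1-n_{r_4}$.

Substituting in (13) gives

$$n_{r_1}+n_{r_2}+n_{r_3}+n_{r_4}=2$$

for every subset. Thus $s_r=2n_r-1$ is a solution. ∎

### B.3 Proof of Theorem 2

First let $D=2$. Given a set-splitting instance, put $p=3m$ and construct $f$ with the parameters $\kappa(p)$ and $\varepsilon(p)$. The values of $f$ are computable in polynomial time. Both $f$ and $1/f$ have Lipschitz constants polynomial in $p$.

Let $N=p^{O(1)}$ be the number of pixels requested by the learner. We simulate these pixels from the stationary Gaussian field with spectral density $1/f$. Riemann sums give its covariances to any fixed inverse-polynomial accuracy. Its covariance matrix has eigenvalues at least $1/144$. Standard Gaussian sampling therefore produces the finite-precision input within total variation $o(1)$ in polynomial time.

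Run the learner for its allotted time. Accept if its output $H$ has the promised order and satisfies

$$\big||H|^2/f-1\big|\le3\varepsilon/2$$

on a sufficiently fine grid of polynomial size. By (F2), (F1) and the Lipschitz bound on $1/f$, acceptance implies $\||H|^2/f-1\|\le2\varepsilon$.

The promised order satisfies

$$10^{-4}p\,\kappa^{1/4}\log(1/\varepsilon)\le\frac{m\log(1/\varepsilon)}{400\lambda}.$$

By Proposition 3, we never accept an unsatisfiable instance.

Now suppose that the instance is satisfiable, and take $P$ from Proposition 2. Since $\kappa$ is polynomially bounded,

$$\epsilon_p:=\big\||P|^2/f-1\big\|$$

decays faster than every inverse power of $p$. The dynamic range of $f$ is at most $576\lambda^{-4}=(576/625)\kappa$. For large $p$, the filter $P$ therefore defines an AR model of order $p$ with dynamic range at most $\kappa$.

The covariance matrices of this model and of the simulated field agree within factors $1\pm O(\epsilon_p)$ in the positive semidefinite order. Their Kullback–Leibler divergence on $N$ pixels is $O(N\epsilon_p^2)=o(1)$. By Pinsker's inequality, their total variation distance is also $o(1)$.

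With probability at least $2/3-o(1)$, the learner thus returns an $\varepsilon$-fit for $|P|^2$ of the promised order. Since $\epsilon_p=o(\varepsilon)$, this fit passes our test. Hence 2–2 set splitting belongs to RP, and NP = RP.

For $D>2$, let $f$ be independent of the additional frequency variables. Restricting an output filter to $\xi_3=\dots=\xi_D=0$ gives a two-dimensional filter with no larger order or error. The same reduction applies. ∎
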